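# Broken Detailed Balance Can Be Necessary for Efficient Reversal of Ornstein–Uhlenbeck Diffusion Models, Assuming One-Way Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that, if one-way functions exist, probability currents can make a reverse diffusion tractable on data for which no equilibrium Ornstein–Uhlenbeck process does. For every fixed anisotropic quadratic potential, replicated to dimension $d$, we construct a constant anti-symmetric perturbation and a Gaussian mixture whose reverse process has polynomial cost. On the same mixture, simulating the reverse process has superpolynomial cost for every reversible Ornstein–Uhlenbeck process, whatever its potential and mobility. This remains true for every linear process that erases the data in a fixed basis. It also holds for every Ornstein–Uhlenbeck process whose steady-state entropy production, accumulated until the data are forgotten, is below $cNd$. Here $N$ is an arbitrarily large fixed parameter of the mixture, and entropy production of order $Nd$ suffices. The main ingredient is unconditional: a trace inequality that reversible processes obey, and that drifts near an exceptional point violate. The lower bounds concern the reverse process and its training objective, not sampling by other means.

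## I. Introduction

A diffusion model generates data by simulating the time reversal of a noising process [2]. That process is a design choice. Even after the stationary law $\mathcal N(0,\mathbf U^{-1})$ and the noise are fixed, there is a whole family of Ornstein–Uhlenbeck (OU) processes,

$$dx=-(\mathbf I+\mathbf Q)\mathbf U x\,dt+\sqrt2\,d\mathcal B_t,\qquad \mathbf Q^\top=-\mathbf Q. \tag{1}$$

A nonzero $\mathbf Q$ breaks detailed balance and can enlarge the spectral gap [3,4]. Lu and Tang [1] proposed using it to accelerate the reverse process, and studied its effect on the speciation and collapse transitions of Ref. [8].

These gains are measured on the clock of the forward process. A faster clock or a better mobility matrix also shortens relaxation, without leaving equilibrium. This leaves a basic question: can currents reduce the computational cost of the reverse process in a way that no equilibrium design can match?

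We show that they can, within the class of OU processes and assuming one-way functions. Fix an $r\times r$ potential $U\succ0$ that is not a multiple of the identity, and let $\mathbf U=U\otimes I_D$ and $d=rD\to\infty$. We find a constant $\mathbf Q$ and, for each fixed $N\ge r+4$, an efficiently samplable Gaussian mixture with three properties.

- Under Eq. (1), the usual denoising sampler follows the reverse process accurately, with polynomially many steps and denoisers of polynomial size.
- No polynomial-size circuit simulates the reverse of any reversible OU process.
- Any OU process that can be efficiently reversed has steady-state entropy production at least $cNd$ before it forgets the data. Our drift attains this order.

The difficulty is that the competing process may be tailored to the data. It may couple all coordinates, have non-orthogonal modes, and use arbitrarily separated relaxation rates. We therefore need a constraint that all equilibrium processes obey.

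The constraint comes from counting modes. Denoising a Gaussian leaves some directions unresolved. In equilibrium, the matrix that records these directions is an average of projections onto subsets of $d$ fixed modes. Hence it cannot be close, at different times, to projections onto well-separated subspaces of total dimension substantially above $d$. A rotating drift escapes this count by reusing its modes. Our mixture can be efficiently denoised only by a process that violates the count.

Section II discusses earlier work, and Section III defines the processes and the cost of reversing them. Section IV states the results, and Section V describes their scope. The proofs are in the Appendices.

## II. Related Works

### A. Non-Reversible Drifts and Dissipation

Hwang, Hwang-Ma and Sheu [3] showed that currents accelerate Gaussian diffusions. Lelièvre, Nier and Pavliotis [4] found the optimal asymptotic rate. Arnold and Signorello [5], who also optimize the diffusion matrix, showed that the prefactor can be brought arbitrarily close to one. Our construction works at the opposite extreme and uses a large prefactor.

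Nagayama, Kolchinsky and Ito [6] bound the entropy production of an OU process in terms of oscillation and accelerated relaxation. Ikeda et al. [7] relate dissipation in diffusion models to the sensitivity of generation. Our bound has a different premise, the tractability of the reverse process on given data. It assumes nothing about the spectrum or stationary covariance of the competing process.

### B. Phase Transitions and Computational Barriers in Diffusion Models

Biroli et al. [8] described collapse as a random-energy transition. Ghio et al. [9] related first-order transitions to conjecturally hard phases of diffusion and autoregressive sampling. Montanari and Vu [10] derived failures of diffusion sampling from conjectured information–computation gaps. Kim et al. [12] showed that the order of generation affects tractability in masked diffusion. Xun and Price [13] used sharp transitions of random codebooks to prove query lower bounds.

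The closest hardness result is that of Gupta et al. [11]. They encode a string $s$ and its image $f(s)$ under a one-way function in the data, and show that posterior sampling is hard for a measurement that reveals only $f(s)$. We borrow this device. Our result differs in two ways.

(1) *Choice of measurement.* Their measurement is designed together with the data. Ours is chosen by a competitor after the data are fixed, from all reversible OU processes.

(2) *Physical resource.* We identify entropy production as a resource that removes the barrier, and determine the amount needed on our mixtures up to a constant factor.

### C. Matrix-Valued Schedules and Alternative Forward Processes

Montanari [14] formulated diffusion sampling through general observation processes and illustrated how their choice can simplify learning. Component-wise schedules interpolate between diffusion and autoregression [15], and anisotropic schedules can be learned [16]. Pang, Shen and Zhang [17] prove discretization bounds for non-commuting schedules and report numerical gains from a rotating one. To our knowledge, no earlier result separates a non-reversible drift from all reversible ones in computational cost, or a rotating schedule from all fixed-basis ones.

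Two further ideas in the proofs are borrowed. One is the mean-projection identity for determinantal sampling, in the form given by Dereziński, Khanna and Mahoney [18]. The other is Wyner's method of hiding a message by choosing a random word from its codebook [19].

## III. Linear Forward Processes and the Cost of Reversing Them

### A. Noise Curves and Entropy Production

A *linear forward process* on $\mathbb R^d$ is

$$dx=-A(t)x\,dt+\sqrt{2\Gamma(t)}\,d\mathcal B_t,\qquad x_0=a,$$

where $a$ is a data point, the coefficients are piecewise continuous, and $\Gamma(t)\succ0$. Let $\dot\Phi_t=-A(t)\Phi_t$ with $\Phi_0=I$. Then

$$y_t:=\Phi_t^{-1}x_t=a+\mathcal N(0,W_t),\qquad W_t=2\int_0^t\Phi_s^{-1}\Gamma(s)\Phi_s^{-\top}ds,$$

and the noise has independent increments. The *noise curve* $W_t$ is continuous and increasing, with $W_0=0$.

The process is *fixed-basis* if $W_t=S\Lambda_tS^\top$ for one invertible matrix $S$ and diagonal matrices $\Lambda_t$. This allows a separate schedule for every coordinate of any basis, orthogonal or not.

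An *OU process* has constant coefficients and a stable drift. Let $C$ be its stationary covariance. Split $B=C^{-1/2}AC^{1/2}$ into its symmetric part $\Gamma_0=C^{-1/2}\Gamma C^{-1/2}$ and its anti-symmetric part $\Omega$. The noise curve and the steady-state entropy production rate [20] are

$$W_t=C^{1/2}\big(e^{tB}e^{tB^\top}-I\big)C^{1/2},\qquad \dot\sigma=\operatorname{Tr}(\Omega^\top\Gamma_0^{-1}\Omega). \tag{2}$$

For Eq. (1), $\dot\sigma=\operatorname{Tr}(\mathbf Q\mathbf U\mathbf Q^\top)$. We call $\dot\sigma T$ the *dissipation* up to time $T$. It is unchanged when the clock is rescaled.

Detailed balance means $\Omega=0$. By Eq. (2), every reversible OU process is fixed-basis. Both $\dot\sigma$ and the fixed-basis property are invariant under linear changes of coordinates.

### B. Efficient Time Reversal

*Efficient* means computed by randomized circuits of size polynomial in $d$. This includes neural networks of polynomial size and precision. We measure the accuracy of a reversal in two ways.

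First, a circuit $\mathcal A$ *reverses the process from time $t$ with error $\delta$* if the laws of $(y_t,\mathcal A(y_t))$ and $(y_t,a)$ are at total variation distance $\delta$. This definition allows any architecture and any integrator.

Second, consider the usual denoising sampler, written in the coordinates of Ref. [14]. Choose times $t_0>\dots>t_L>0$ with $W_{t_L}\preceq I/d$. Put $J_i=W_{t_i}^{-1}$, $\theta_i=J_iy_{t_i}$ and $\Delta_i=J_i-J_{i-1}$, with $J_{-1}=0$ and $\theta_{-1}=0$. Given $a$,

$$\theta_i=\theta_{i-1}+\Delta_i a+\mathcal N(0,\Delta_i), \tag{3}$$

with independent noises. A *sampler* replaces $a$ by a denoiser $\hat m_i(\theta_{i-1})$. It is efficient if $L$ is polynomial and the denoisers are efficient.

Its *path divergence* is $\mathrm{KL}(\text{true}\,\|\,\text{sampler})$ for the sequence $(\theta_0,\dots,\theta_L)$. With $|v|_\Delta^2=v^\top\Delta v$, the chain rule gives

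$$\mathrm{KL}=\frac12\sum_{i=0}^L\mathbb E\,|a-\hat m_i(\theta_{i-1})|^2_{\Delta_i}-I(a;\theta_L). \tag{4}$$

Up to an additive constant, this is the denoising loss used in training.

Real numbers are kept to polynomially many bits. Circuits receive $y_t$ in the normalized form $(I+W_t)^{-1/2}y_t$, and the eigenvalues of a sampler's $\Delta_i$ lie between $2^{-\mathrm{poly}(d)}$ and $2^{\mathrm{poly}(d)}$. Rounding then causes exponentially small errors, which we omit.

A *one-way function* is a family $f:\{0,1\}^n\to\{0,1\}^n$, computed by polynomial-size circuits, that is hard to invert: for uniform $s$, every polynomial-size circuit family finds a preimage of $f(s)$ with probability $n^{-\omega(1)}$.

## IV. Dynamical Regimes That Require Broken Detailed Balance

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the operator, Frobenius and trace norms.

### A. An Inequality Obeyed in Equilibrium

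A Gaussian of covariance $\nu I$, observed in noise of covariance $W$, has posterior covariance $\nu R_\nu(W)$, where

$$R_\nu(W)=W(\nu I+W)^{-1}.$$

This matrix lies between $0$ and $I$ and increases with $W/\nu$ in the matrix order. It records the directions that are unresolved at scale $\nu$.

**Proposition 1.** *Let $P_1,\dots,P_K$ be orthogonal projections on $\mathbb R^d$ such that $P_k+P_l\preceq(2-\gamma)I$ for $k\ne l$, where $\gamma>0$. Let $W_k=S\Lambda_kS^\top$ with $S$ invertible and $\Lambda_k\succeq0$ diagonal. For any scales $\nu_k>0$, the matrices $R_k=R_{\nu_k}(W_k)$ satisfy*

$$\sum_{k=1}^K\operatorname{Tr}R_k\le d+\frac{K-1}{\gamma}\sum_{k=1}^K\operatorname{Tr}\big[(I-P_k)R_k\big]. \tag{5}$$

The inequality thus holds for every reversible OU process, at any $K$ times. Its constants do not involve the conditioning of the process.

### B. The Dissipation Needed to Violate It

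#### 1. General Bound

From now on $r\ge2$, $d=rD$, and

$$K=r+1,\qquad \gamma=1-\cos\frac\pi K,\qquad \varepsilon_0=\frac{\gamma}{rK^2},\qquad \varepsilon=\frac{\gamma\varepsilon_0}{48}.$$

Define rotating directions in $\mathbb R^r$ and geometrically increasing scales by

$$v_k=\Big(\cos\frac{k\pi}K,\ \sin\frac{k\pi}K,\ 0,\dots,0\Big),\qquad P_k=v_kv_k^\top\otimes I_D,\qquad \nu_{k+1}=\rho\,\nu_k.$$

A process *passes checkpoint $k$ at time $\tau$* if

$$\|R_{\nu_k}(W_\tau)-P_k\|_1\le\varepsilon d.$$

Any $K$ consecutive projections $P_k$ satisfy the hypothesis of Proposition 1, and their ranks add up to $d+D$. This conflicts with Eq. (5), and the conflict survives a limited amount of dissipation.

**Theorem 2.** *Let $\rho\ge4/(\gamma\varepsilon)$ and $N\ge r+4$. Suppose that a linear forward process passes checkpoints $1,\dots,N$ at times $\tau_1,\dots,\tau_N$. Then $\tau_1<\dots<\tau_N$, and the process is not fixed-basis. If it is an OU process, then*

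$$\dot\sigma\,(\tau_N-\tau_1)\ge c_0Nd,$$

*where $c_0>0$ depends only on $r$ and $\rho$.*

#### 2. Analysis near an Exceptional Point

**Proposition 3.** *Let $U\succ0$ be an $r\times r$ matrix that is not a multiple of the identity, and let $\delta>0$. There are an anti-symmetric $Q$ and numbers $\rho\ge1/\delta$, $\nu_1\ge1$ and $t^*>0$ with the following property. For every $N$, in suitable linear coordinates on $\mathbb R^r$, the process (1) with $\mathbf U=U\otimes I_D$ and $\mathbf Q=Q\otimes I_D$ satisfies*

$$\|R_{\nu_k}(W_{kt^*})-P_k\|\le\delta\qquad(1\le k\le N).$$

The matrix $Q$ couples two eigendirections of $U$, with eigenvalues $u_1>u_2$. Its strength is slightly above

$$q_c=\frac{u_1-u_2}{2\sqrt{u_1u_2}}.$$

At $q_c$, two eigenvectors of the drift coalesce. Just above this exceptional point, the noise is highly elongated and its long axis turns slowly. For $r=2$, these drifts also attain the optimal rate $\operatorname{Tr}U/2$ of Ref. [4].

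The anisotropy of $U$ is necessary. If $U$ is a multiple of the identity, Eq. (2) shows that $W_t$ does not depend on $Q$.

### C. Analysis of Gaussian Mixture Models

Set $\eta=\varepsilon^2/5$ and apply Proposition 3 with $\delta=\eta/800$. Then $\rho\ge4/(\gamma\varepsilon)$. We work in the coordinates that the proposition provides.

Let $n=\lfloor D^{1/20}\rfloor$ and $M=D^\ell$, where $\ell$ is a large integer depending only on $r$. Take the $4nM$ nearly orthogonal unit vectors in $\mathbb R^D$ given by Lemma 5 in Appendix B. Split them into sets $\Xi_{i,b}$ of size $M$, for $1\le i\le2n$ and $b\in\{0,1\}$.

A *gate* is a pair $g=(k,e)$, where $1\le k\le N$ and $e$ belongs to a fixed orthonormal basis of $v_k^\perp\subset\mathbb R^r$. Its codebooks are

$$\mathcal C_{i,b}=\big\{\sqrt{2\log M}\;\alpha_i\otimes\xi:\ \xi\in\Xi_{i,b}\big\},\qquad 
\alpha_i=\begin{cases}\sqrt{1+4\eta}\;e,& i\le n,\\ \sqrt{2/\eta}\;v_k,& i>n.\end{cases}$$

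Given a one-way function $f$, a data point is drawn as follows.

1. Choose a gate $g=(k,e)$ and a string $s\in\{0,1\}^n$ uniformly. Put $(b_1,\dots,b_{2n})=(s,f(s))$.
2. Choose $z_i\in\mathcal C_{i,b_i}$ uniformly and independently, and put $X=\sum_iz_i$.
3. Draw $a\sim\mathcal N(\sqrt{\nu_k}\,X,\ \nu_kI)$.

This is an efficiently samplable Gaussian mixture, and its component variances do not depend on $d$. We call $s$ the *key* and $f(s)$ the *lock*.

For a noise covariance $W$, put $F=I-R_{\nu_k}(W)$. The *visibilities* of the key and the lock are

$$V_{\rm key}=\frac{1+4\eta}{D}\operatorname{Tr}\big[(ee^\top\otimes I_D)F\big],\qquad V_{\rm lock}=\frac{2}{\eta D}\operatorname{Tr}(P_kF). \tag{6}$$

Visibility one is the random-energy collapse condition $\frac12z^\top Fz=\log M$. If the key collapses first during generation, the denoiser can compute the lock. If the lock collapses first, the rest of the reverse process must invert $f$.

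**Theorem 4.** *Assume that one-way functions exist. Let $U\succ0$ be an $r\times r$ matrix that is not a multiple of the identity, and let $Q$ be as above. There are $c,c'>0$, depending only on $U$, such that the following holds for each fixed $N\ge r+4$ as $d\to\infty$. Draw $a$ from the mixture above, and say that a process forgets by time $T$ if $I(a;x_T)\le cd/N$.*

*(i) The process (1) with $\mathbf U=U\otimes I_D$ and $\mathbf Q=Q\otimes I_D$ can be efficiently reversed from every time $t>0$, with error at most $d^{-6}$. It has an efficient sampler with path divergence at most $1/d$. It forgets by a time $T$ with $\dot\sigma T\le c'Nd$.*

*(ii) For each $d$, take any linear forward process that forgets by some time $T$. Suppose that it is fixed-basis, or that it is an OU process with $\dot\sigma T\le cNd$. Then there are times $\tau\le T$ from which every efficient reversal has error at least $1/(2rN)$ for all large $d$. Moreover, every efficient sampler has path divergence $\omega(\log d)$.*

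Every stable OU process eventually forgets, so part (ii) covers all reversible ones.

The statement about the order of the transitions is unconditional. Under the drift in (i), every key collapses before its lock. Under each process in (ii), some lock collapses before its key. One-wayness is used only to convert this order into a lower bound on cost.

## V. Discussion

On the mixtures of Theorem 4, and assuming one-way functions, the least dissipation with which an efficiently reversible OU process can forget the data is of order $Nd$. Currents are therefore a computational resource that cannot be replaced by a change of potential, mobility or clock. The useful feature of our drift is its strong non-normality, which is invisible to the asymptotic rate.

The theorem has three main limitations. First, the data are constructed for the purpose, and the constants are far from practical. Second, the lower bounds concern simulation of the reverse process and the objective (4). The mixture itself is easy to sample, and a drift far from the true denoiser can still produce correct samples [10]. Third, the dissipation bound is for time-homogeneous linear processes. The driven process with $A=0$ and $\Gamma(t)=\dot W_t/2$ reproduces any noise curve, so an externally rotated schedule can replace steady currents. A similar exchange is known for stochastic pumps [21].

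Two questions remain open. One is whether every $Q$ that does not commute with $U$ has such an advantage on some data. The other is whether natural data favor processes that violate Eq. (5).

## Appendix A: Derivation of the Dissipation Bound

### 1. Proof of Proposition 1

Put $G=S(\Lambda_k/\nu_k)^{1/2}$, so that $R_k=G(I+G^\top G)^{-1}G^\top$. For $\mathcal I\subseteq\{1,\dots,d\}$, let $G_{\mathcal I}$ consist of the corresponding columns of $G$. Let $\Pi_{\mathcal I}$ be the orthogonal projection onto the span of the corresponding columns of $S$. This projection does not depend on $k$.

Expansion in principal minors gives

$$\det(I+G^\top G)=\sum_{\mathcal I}\det(G_{\mathcal I}^\top G_{\mathcal I}).$$

Choose a random set $\mathcal I_k$ with probabilities proportional to these summands. Replace $G$ by $(I+\lambda vv^\top)^{1/2}G$ in the identity, differentiate at $\lambda=0$, and divide by $\det(I+G^\top G)$. The result is $v^\top R_kv=\mathbb E\,v^\top\Pi_{\mathcal I_k}v$ for every vector $v$. Hence

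$$R_k=\mathbb E\,\Pi_{\mathcal I_k},$$

which is Lemma 5 of Ref. [18].

Choose the sets $\mathcal I_k$ independently. Counting elements gives

$$\sum_k|\mathcal I_k|\le d+\sum_{k<l}|\mathcal I_k\cap\mathcal I_l|.$$

We have $(I-P_k)+(I-P_l)\succeq\gamma I$. The projection $\Pi_{\mathcal I_k\cap\mathcal I_l}$ has trace $|\mathcal I_k\cap\mathcal I_l|$ and lies below both $\Pi_{\mathcal I_k}$ and $\Pi_{\mathcal I_l}$. Therefore

$$\gamma\,|\mathcal I_k\cap\mathcal I_l|\le\operatorname{Tr}[(I-P_k)\Pi_{\mathcal I_k}]+\operatorname{Tr}[(I-P_l)\Pi_{\mathcal I_l}].$$

Summing over pairs and taking expectations proves Eq. (5). ∎

### 2. Proof of Theorem 2

*Step 1: fixed bases.* Suppose that matrices $S\Lambda_kS^\top\succeq0$ satisfy $\|R_{\nu_k}(S\Lambda_kS^\top)-P_k\|_1\le\varepsilon'd$ for $K$ consecutive indices. Equation (5) gives

$$d+D-K\varepsilon'd\le d+K(K-1)\varepsilon'd/\gamma.$$

Since $\gamma\le1$, it follows that

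$$\varepsilon'\ge\varepsilon_0. \tag{A1}$$

As $\varepsilon<\varepsilon_0$, the process is not fixed-basis.

*Step 2: order of the times.* Write $R_k=R_{\nu_k}(W_{\tau_k})$. If $\tau_k\ge\tau_{k+1}$, then $R_k\succeq R_{k+1}$. Since $\operatorname{Tr}(P_kP_{k+1})\le(1-\gamma)D$, we would obtain

$$D-\varepsilon d\le\operatorname{Tr}(P_{k+1}R_k)\le(1-\gamma)D+\varepsilon d.$$

This contradicts $\varepsilon<\gamma/(2r)$.

*Step 3: size of the noise.* Let $k<N$. By Step 2, $R_{\nu_{k+1}}(W_{\tau_k})$ lies below both $R_k$ and $R_{k+1}$. Let $\Pi$ project onto the eigenvectors of $W_{\tau_k}$ with eigenvalue above $4\nu_{k+1}/\gamma$. Then

$$2(1-\gamma/4)\operatorname{Tr}\Pi\le\operatorname{Tr}[\Pi(R_k+R_{k+1})]\le(2-\gamma)\operatorname{Tr}\Pi+2\varepsilon d.$$

Thus $W_{\tau_k}$ has at most $m:=4\varepsilon d/\gamma$ eigenvalues above $4\nu_{k+1}/\gamma$.

Call a matrix *$(p,\delta)$-small* if it is the sum of a matrix of rank at most $p$ and a matrix of norm at most $\delta$. Under sums, both parameters add. Under products, the ranks add and the norms multiply. For $W,W'\succeq0$,

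$$R_1(W)-R_1(W')=(I+W')^{-1}(W-W')(I+W)^{-1}, \tag{A2}$$

and the left side has norm at most one. So if $W-W'$ is $(p,\delta)$-small, then

$$\|R_1(W)-R_1(W')\|_1\le p+\delta d. \tag{A3}$$

*Step 4: removing the currents.* Now let the process be an OU process, and use the notation of Eq. (2). In coordinates where its stationary covariance is $I$, compare it with the process of drift matrix $\Gamma_0$ and the same noise. Their transition covariances over a time $s>0$ are

$$\Sigma(s)=I-e^{-sB}e^{-sB^\top},\qquad \Sigma^0(s)=I-e^{-2s\Gamma_0}.$$

Start both processes from $\mathcal N(0,I)$. By Girsanov's formula, the divergence of the first path law from the second on $[0,s]$ is $\dot\sigma s/4$. Keep only the endpoints, condition on the initial point, and discard the nonnegative contribution of the conditional means. This gives

$$\frac12\sum_i\big(\lambda_i^{-1}-1+\log\lambda_i\big)=\mathrm{KL}\big(\mathcal N(0,\Sigma(s))\,\|\,\mathcal N(0,\Sigma^0(s))\big)\le\frac{\dot\sigma s}4,$$

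where $\lambda_i$ are the eigenvalues of $\Sigma(s)^{-1/2}\Sigma^0(s)\Sigma(s)^{-1/2}$.

Put $\varepsilon_1=\gamma\varepsilon/(4\rho^K)$. The function $\lambda^{-1}-1+\log\lambda$ vanishes at $1$ and has derivative $(\lambda-1)/\lambda^2$. It is therefore at least $\varepsilon_1^2/8$ when $|\lambda-1|>\varepsilon_1$. Consequently

$$\Theta(s):=I-\Sigma(s)^{-1/2}\Sigma^0(s)\Sigma(s)^{-1/2}\quad\text{is }\big(4\dot\sigma s/\varepsilon_1^2,\ \varepsilon_1\big)\text{-small}. \tag{A4}$$

*Step 5: one window.* Take $j$ with $j+K+2\le N$. Put $t_-=\tau_j$, $t_+=\tau_{j+K+1}$ and $H=C^{1/2}e^{t_+B}$. For $t\in[t_-,t_+]$, Eq. (2) gives

$$W_{t_+}-W_t=H\,\Sigma(t_+-t)\,H^\top.$$

Define

$$\hat W_t=H\big[\Sigma^0(t_+-t_-)-\Sigma^0(t_+-t)\big]H^\top,\qquad E_t=H\big[\Sigma(t_+-t)-\Sigma^0(t_+-t)\big]H^\top.$$

The matrices $\hat W_t$ are positive semidefinite. They have a fixed basis, because every $\Sigma^0(s)$ is a function of $\Gamma_0$. Moreover,

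$$W_t-\hat W_t=W_{t_-}+E_{t_-}-E_t.$$

Let $j+2\le k\le j+K+1$ and $m'=4\dot\sigma(t_+-t_-)/\varepsilon_1^2$. By Step 3 and the assumption on $\rho$, the matrix $W_{t_-}/\nu_k$ is $(m,\varepsilon)$-small.

For $t<t_+$, write $E_t/\nu_k=Y\Theta(t_+-t)Y^\top$ with $Y=H\Sigma(t_+-t)^{1/2}/\sqrt{\nu_k}$. Since $YY^\top\preceq W_{t_+}/\nu_k$, Step 3 shows that $Y$ is $(m,\sqrt{4\rho^K/\gamma})$-small. By Eq. (A4), $E_t/\nu_k$ is then $(2m+m',\varepsilon)$-small. This also holds for $E_{t_+}=0$.

It follows that $(W_{\tau_k}-\hat W_{\tau_k})/\nu_k$ is $(5m+2m',3\varepsilon)$-small. Equation (A3) now gives

$$\|R_{\nu_k}(\hat W_{\tau_k})-P_k\|_1\le4\varepsilon d+5m+2m'\le\varepsilon_0d/2+2m'$$

for $K$ consecutive indices. By Eq. (A1), $m'\ge\varepsilon_0d/4$. Equivalently,

$$\dot\sigma\,(t_+-t_-)\ge\varepsilon_0\varepsilon_1^2\,d/16.$$

There are $\lfloor N/(K+3)\rfloor\ge N/(2K+6)$ disjoint windows. The theorem follows with $c_0=\varepsilon_0\varepsilon_1^2/(32(K+3))$. ∎

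### 3. Proof of Proposition 3

Choose orthonormal coordinates in which $U=\operatorname{diag}(u_1,\dots,u_r)$ with $u_1>u_2$. Let $Q_{12}=-Q_{21}=q>q_c$, with all other entries zero. Put

$$\bar u=\frac{u_1+u_2}2,\qquad \omega=\sqrt{u_1u_2(q^2-q_c^2)},\qquad \kappa=\frac{q+q_c}{q-q_c},\qquad e_\pm=\frac{e_1\pm e_2}{\sqrt2}.$$

The whitened drift $B=U+U^{1/2}QU^{1/2}$ satisfies

$$(B-\bar u)e_+=\omega\sqrt\kappa\,e_-,\qquad (B-\bar u)\sqrt\kappa\,e_-=-\omega\,e_+.$$

Set $t^*=\pi/(K\omega)$, $\rho=e^{2\bar ut^*}$ and $\nu_k=\rho^k/\sqrt\kappa$. As $q\downarrow q_c$, the number $\sqrt\kappa$ is of order $1/\omega$, while $\rho$ grows exponentially in $1/\omega$. So $\kappa$, $\rho$ and $\nu_1$ all diverge, and we may assume $\nu_1\ge1$.

Express $U^{1/2}x$ in the basis $e_+,\sqrt\kappa\,e_-,\lambda e_3,\dots,\lambda e_r$, where $\lambda=\kappa^{1/4}e^{\|U\|Nt^*}$. The stationary covariance becomes $C=\operatorname{diag}(1,\kappa^{-1},\lambda^{-2},\dots,\lambda^{-2})$. On the first two coordinates, $e^{tB}$ becomes $e^{\bar ut}O_{\omega t}$, where $O_\varphi$ is rotation by $\varphi$.

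Thus $W_t=w_t\otimes I_D$, where $w_t$ is block diagonal with leading block

$$e^{2\bar ut}\,O_{\omega t}\operatorname{diag}(1,\kappa^{-1})\,O_{\omega t}^\top-\operatorname{diag}(1,\kappa^{-1}).$$

Its remaining diagonal entries are $\lambda^{-2}(e^{2u_jt}-1)$, which are at most $\kappa^{-1/2}$ for $t\le Nt^*$. Therefore

$$\big\|w_{kt^*}/\nu_k-\sqrt\kappa\,v_kv_k^\top\big\|\le\kappa^{-1/2}+\nu_1^{-1}.$$

By Eq. (A2), $\|R_{\nu_k}(W_{kt^*})-P_k\|\le2\kappa^{-1/2}+\nu_1^{-1}$. This tends to zero as $q\downarrow q_c$, uniformly in $k$ and $N$. ∎

## Appendix B: Random Energy Analysis of the Mixture

In Appendices B and C, $D$ is large. Implied constants may depend on $U$ and $N$ unless stated otherwise, but never on the forward process.

### 1. Codebooks That Work for Every Noise Covariance

**Lemma 5.** *There are $4nM$ unit vectors in $\mathbb R^D$ with the following properties.*

*(a) Distinct vectors satisfy $|\xi^\top\xi'|\le D^{-1/4}$.*

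*(b) For every matrix $H$ with $\|H\|\le1$, one can delete at most $D^2$ vectors so that all remaining $\xi\ne\xi'$ satisfy*

$$|\xi^\top H\xi'|\le D^{-1/4},\qquad |\xi^\top H\xi-\operatorname{Tr}H/D|\le D^{-1/4}.$$

*Proof.* Draw the vectors independently and uniformly from $\{\pm D^{-1/2}\}^D$. The Hanson–Wright inequality [22] gives, for $\|H\|\le1$ and $0<t\le1$,

$$\Pr\big(|\xi^\top H\xi-\operatorname{Tr}H/D|>t\big)\le2e^{-c_1t^2D},$$

with an absolute constant $c_1>0$. Hoeffding's inequality gives the same bound for $|\xi^\top H\xi'|$. So for fixed $H$, each inequality in (b), with half the tolerance, fails with probability $e^{-\Omega(\sqrt D)}$. A union bound with $H=I$ gives (a).

For fixed $H$, take a maximal collection of disjoint failing singletons and pairs. Deleting their members removes all failures. Failures on disjoint sets are independent. Hence the collection has at least $\lfloor D^2/2\rfloor$ members with probability at most

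$$\big[(4nM)^2e^{-\Omega(\sqrt D)}\big]^{\lfloor D^2/2\rfloor}=e^{-\Omega(D^{5/2})}.$$

The ball $\|H\|\le1$ has a $\frac14D^{-1/4}$-net in operator norm of size $e^{O(D^2\log D)}$. Take a union bound over this net. Passing from a net point to a general $H$ changes each expression by at most $\frac12D^{-1/4}$, which proves (b). ∎

### 2. The Collapse Transition of a Gate

Condition on a gate $(k,e)$ and let $y=a+\mathcal N(0,W)$, for any $W\succeq0$. With $F=I-R_{\nu_k}(W)$,

$$\zeta:=y/\sqrt{\nu_k}=X+\mathcal N(0,F^{-1}).$$

Apply Lemma 5(b) to the three matrices $(u\otimes I_D)^\top F(u'\otimes I_D)$ with $(u,u')=(e,e),(e,v_k),(v_k,v_k)$. Call the codewords that survive all three deletions *regular*. With $h=D^{-1/4}\log D$, regular codewords satisfy

$$z^\top Fz=2V\log M+O(h),\qquad z^\top Fz'=O(h)\quad(z\ne z'), \tag{B1}$$

where $V$ is the corresponding visibility in Eq. (6).

For every $s$, the probability that $X$ uses an irregular codeword is at most $3D^2/M$. If $W=w\otimes I_D$, Lemma 5(a) lets us regard every codeword as regular. We will use that $n^2h\to0$.

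Define the likelihood ratios and partition functions

$$\mathcal L_z=\exp\big(z^\top F\zeta-\tfrac12z^\top Fz\big),\qquad Z_{i,b}=\frac1M\sum_{z\in\mathcal C_{i,b}}\mathcal L_z.$$

Write $\mathbb E_0$ for expectation when $\zeta\sim\mathcal N(0,F^{-1})$. Then $\mathbb E_0\mathcal L_z=1$ and $\mathbb E_0\mathcal L_z\mathcal L_{z'}=e^{z^\top Fz'}$.

**Lemma 6.** *If $\ell$ is large enough in terms of $\eta$, the following hold uniformly in $W$.*

*(a) If $V_{\rm key}\ge1+\eta$, an efficient circuit recovers $s$ from $\zeta$ with error probability $O(D^{-7})$. If $V_{\rm lock}\ge1+\eta$, the same holds for $f(s)$.*

*(b) If $V_{\rm key}\le1-\eta$, then for every $s$, omitting $z_1,\dots,z_n$ from $X$ changes the conditional law of $\zeta$ by $o(1)$ in total variation, uniformly in $s$.*

*(c) If $W=w\otimes I_D$ and $V_{\rm lock}\le1/400$, then with probability $1-O(D^{-7})$ we have $|Z_{i,b}-1|\le1/n$ for all $i>n$ and both $b$.*

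*Proof of (a).* Let $V$ be the relevant visibility. Declare a regular codeword $z$ of that type present if

$$z^\top F\zeta\ge2\sqrt{V(1+\eta/2)}\,\log M.$$

Condition on $X$ using only regular codewords. By Eq. (B1), the statistic is Gaussian with variance $2V\log M+o(1)$. Its mean is $2V\log M+o(1)$ if $z$ is used, and $o(1)$ otherwise.

The Gaussian tail bound shows that a given unused word is declared with probability at most $M^{-1-\eta/3}$. A given used word is missed with probability at most $M^{-\eta^2/40}$, since $(\sqrt{1+\eta}-\sqrt{1+\eta/2})^2\ge\eta^2/32$. The total error probability is at most

$$3D^2/M+2nM^{-\eta/3}+nM^{-\eta^2/40}=O(D^{-7}).$$

*Proof of (b).* Fix a key codebook with partition function $Z$. Let $\tilde Z$ keep only the regular terms with $\mathcal L_z\le M^{1-\eta/2}$.

Under the law tilted by $\mathcal L_z$, the variable $\log\mathcal L_z$ is Gaussian with variance $z^\top Fz$ and mean half of that. For regular $z$, the mean is at most $(1-\eta)\log M+o(1)$ and the variance is at most $2\log M$. Therefore

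$$0\le\mathbb E_0(Z-\tilde Z)\le3D^2/M+M^{-\eta^2/40}=O(h).$$

Separating diagonal and off-diagonal terms gives $\mathbb E_0\tilde Z^2\le M^{-\eta/2}+e^{O(h)}$. Hence $\mathbb E_0(\tilde Z-1)^2=O(h)$, and so $\mathbb E_0|Z-1|=O(\sqrt h)$.

Thus adding one random key codeword to the noise changes its law by $O(\sqrt h)$. Given $s$, the other codewords are independent of it, and adding them cannot increase this distance. Removing the key codewords one at a time costs $O(n\sqrt h)=o(1)$ in total.

*Proof of (c).* First let $\zeta$ be pure noise. Nelson's hypercontractive inequality [23] states that the Gaussian noise operator $T_\varrho$ is a contraction from $L^2$ to $L^p$ when $\varrho^2\le1/(p-1)$. This operator sends $\mathcal L_z$ to $\mathcal L_{\varrho z}$. Apply it with $p=100$ and $\varrho=1/10$ to the function $M^{-1}\sum_z\mathcal L_{10z}-1$. We obtain

$$\|Z_{i,b}-1\|_{L^{100}}^2\le\frac1{M^2}\sum_{z,z'\in\mathcal C_{i,b}}\big(e^{100\,z^\top Fz'}-1\big)\le M^{200V_{\rm lock}-1}+O(h)=O(h).$$

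By Markov's inequality, all lock partition functions are within $1/(2n)$ of one, except with probability

$$O\big(n(n\sqrt h)^{100}\big)=O(D^{-7.45}\log^{50}D).$$

Now add $X$ to the noise. Every term of an unused codeword is multiplied by $e^{z^\top FX}=1+O(nh)=1+o(1/n)$. Each codebook contains at most one used word $z$. Both before and after the addition, $\log\mathcal L_z$ is Gaussian with mean and variance at most $(\log M)/200+o(1)$. Its term $\mathcal L_z/M$ is therefore at most $M^{-1/2}$, except with probability $O(1/M)$. This proves (c). ∎

## Appendix C: Proof of Theorem 4

Take $c=\min\{c_0/2,\ \eta/(2r)\}$.

### 1. Efficient Reversal under the Non-Reversible Drift

Fix $t>0$. By Proposition 3 and monotonicity, every gate $(k,e)$ satisfies

$$V_{\rm key}\ge1+\eta\quad\text{if }t\le kt^*,\qquad V_{\rm lock}\le1/400\quad\text{if }t>kt^*.$$

Given $y=y_t$ and the labels $(g,s,z_1,\dots,z_{2n})$, the data point $a$ is an explicit Gaussian. It is therefore enough to sample the labels given $y$. On admissible labels, the joint density of labels and $y$ is

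$$\mu=\frac{\varphi_g(y)}{N(r-1)\,2^nM^{2n}}\ \prod_{i=1}^{2n}\mathcal L_{z_i}\cdot\exp\Big(-\sum_{i<j}z_i^\top Fz_j\Big),$$

where $\varphi_g$ is the density of $\mathcal N(0,\nu_kI+W_t)$. By Eq. (B1), the last factor is $e^{O(n^2h)}=1+o(1)$.

We define a restriction $\tilde\mu$ of $\mu$ and a proposal weight $\pi$, gate by gate.

*Gates with $t\le kt^*$.* Restrict to the event that $s$ equals the output of the decoder in Lemma 6(a). Obtain $\pi$ from $\tilde\mu$ by dropping the last factor. Given $y$, the bits $(s,f(s))$ are now efficiently computable. So $\pi$ is a product measure over the $2n$ slots, each with $M$ choices.

*Gates with $t>kt^*$.* Restrict to the event in Lemma 6(c), which can be checked from $y$. Obtain $\pi$ from $\tilde\mu$ by dropping the last factor and dividing by $\prod_{i>n}Z_{i,b_i}$, a number in $[1/4,e]$. Summing out the lock codewords now leaves a product measure on the pairs $(s_i,z_i)$, $i\le n$. We sample these pairs, compute $f(s)$, and draw each lock codeword with probability proportional to $\mathcal L_z$.

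In both cases, the mass of $\pi$ at a given $y$ can be computed efficiently, and $\pi$ can be sampled efficiently. The same holds for the sum over gates.

On the common support, $\tilde\mu/\pi$ is efficiently computable and lies in $[1/5,3]$. Rejection sampling with $d$ trials therefore samples $\tilde\mu(\cdot\,|\,y)$, up to an exponentially small failure probability. If $\tilde\mu$ has no mass at $y$, we output anything.

The true joint law dominates $\tilde\mu$. So does the law obtained by drawing $y$ correctly and then the labels from $\tilde\mu(\cdot\,|\,y)$. By Lemma 6, $\tilde\mu$ has total mass $1-O(D^{-7})$. The error is therefore $O(D^{-7})$, which is at most $d^{-6}$.

### 2. The Sampler and the Dissipation

Since $W_t=w_t\otimes I_D$ has all eigenvalues of order $t$ near zero, we can choose $t_L$ with $W_{t_L}\preceq I/d$ and $\|J_L\|=O(d)$. Choose the grid so that $\operatorname{Tr}w_t^{-1}$ increases from zero in steps of at most $d^{-3}$. This needs $O(d^4)$ steps and gives

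$$\|\Delta_i\|\le d^{-3},\qquad \sum_i\|\Delta_i\|=O(d).$$

Let $m_i=\mathbb E[a\,|\,\theta_{i-1}]$ and $\mathcal M_i=\mathbb E\operatorname{Cov}(a\,|\,\theta_i)$. The matrices $\mathcal M_i$ decrease with $i$, and $\operatorname{Tr}\mathcal M_{-1}=O(d)$.

The I-MMSE identity [24] states that $I(a;\theta_i\,|\,\theta_{i-1})=\frac12\int_0^1\operatorname{Tr}[\Delta_i\mathcal M(u)]\,du$. Here $\mathcal M(u)\succeq\mathcal M_i$ is the mean posterior covariance at precision $J_{i-1}+u\Delta_i$. Inserting this in Eq. (4) gives

$$\mathrm{KL}\le\frac12\sum_i\mathbb E|m_i-\hat m_i|_{\Delta_i}^2+\frac12\sum_i\operatorname{Tr}\big[\Delta_i(\mathcal M_{i-1}-\mathcal M_i)\big].$$

The second sum is at most $d^{-3}\operatorname{Tr}\mathcal M_{-1}=O(d^{-2})$, by telescoping.

Take $\hat m_0=\mathbb Ea$. For $i\ge1$, let $\hat m_i$ be the average of $d^6$ outputs of the circuit from Section C.1, each projected onto the ball of radius $d$. The mean squared bias and the variance are both $O(d^2\cdot d^{-6})$, and projecting the true $a$ has an exponentially small effect. So $\mathbb E|m_i-\hat m_i|^2=O(d^{-4})$. By averaging, some fixed choice of the random bits achieves this bound. The path divergence is then $O(d^{-2})$, which is at most $1/d$.

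It remains to bound the forgetting time. With $C$ as in Section A.3, Eq. (2) gives $w_T\succeq(e^{2u_{\min}T}-1)C$, where $u_{\min}$ is the smallest eigenvalue of $U$. Also $\mathbb E|a|^2\le2\nu_Nd$. The Gaussian upper bound on mutual information gives

$$I(a;x_T)\le\tfrac12\operatorname{Tr}\big[\operatorname{Cov}(a)W_T^{-1}\big]\le\frac{\nu_N\|C^{-1}\|\,d}{e^{2u_{\min}T}-1}.$$

Here $\nu_N\|C^{-1}\|=e^{O(N)}$, with a constant depending only on $U$. So the process forgets by a time $T=O(N)$, again with such a constant. Since $\dot\sigma=D\operatorname{Tr}(QUQ^\top)$, part (i) follows.

### 3. Some Lock Collapses before Its Key

Consider a process as in part (ii). Conditioning on the labels can only reduce $I(a;x_T)$, because $x_T$ depends on them only through $a$. The gates with $k=N$ have total weight $1/N$, so

$$I(a;x_T)\ge-\frac1{2N}\log\det R_{\nu_N}(W_T)\ge\frac1{2N}\operatorname{Tr}\big[I-R_{\nu_N}(W_T)\big].$$

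Hence $\operatorname{Tr}[I-R_{\nu_k}(W_T)]\le2cd\le\eta D$ for every $k\le N$.

The continuous function $t\mapsto\operatorname{Tr}[P_k(I-R_{\nu_k}(W_t))]$ starts at $D$. It therefore equals $\eta D$ at some time $\tau_k\le T$. At that time every gate $(k,e)$ has $V_{\rm lock}=2$.

Suppose that, for every $k$, all these gates have $V_{\rm key}>1-\eta$ at time $\tau_k$. Write $R=R_{\nu_k}(W_{\tau_k})$. Equation (6) gives $\operatorname{Tr}[(ee^\top\otimes I_D)R]\le5\eta D$ for each $e$. Since $R^2\preceq R$,

$$\|R-P_k\|_F^2\le\operatorname{Tr}[(I-P_k)R]+\operatorname{Tr}[P_k(I-R)]\le5\eta d=\varepsilon^2d.$$

By the Cauchy–Schwarz inequality, the process then passes all $N$ checkpoints by time $T$. This contradicts Theorem 2. So there are a gate $g$ and a time $\tau\le T$ at which

$$V_{\rm lock}=2,\qquad V_{\rm key}\le1-\eta.$$

### 4. Reversal Would Invert the One-Way Function

Let $t'\ge0$ be any time with $\|W_{t'}\|=O(1/d)$. At time $t'$, gate $g$ has $V_{\rm key}\ge1+\eta$, so $t'<\tau$. For this gate, Lemma 6(a) provides a key decoder $\hat s$ at time $t'$ and a lock decoder $\hat l$ at time $\tau$.

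Let $p(y)$ be the density of $y_\tau$ under the whole mixture. Let $p'(y,l)$ be the joint density of $(y_\tau,f(s))$ under gate $g$ when the key codewords are omitted. Define

$$\mathcal T=\{y:\ p(y)\le4\,p'(y,\hat l(y))\},\qquad \mathcal E=\big\{y_\tau\in\mathcal T,\ \ f(\hat s(y_{t'}))=\hat l(y_\tau)\big\}.$$

Under $p'$, the event that $y\notin\mathcal T$ and $l=\hat l(y)$ has probability at most $\frac14\int p=\frac14$. By Lemma 6(b), it has probability at most $\frac14+o(1)$ under the true gate $g$. Under that gate, both decoders are correct with probability $1-o(1)$. Hence

$$\Pr(\mathcal E)\ge\frac{3/4-o(1)}{N(r-1)}. \tag{C1}$$

Now replace $y_{t'}$ by the output $\mathcal A(y_\tau)$ of an efficient circuit. By the definition of $\mathcal T$, the probability of $\mathcal E$ becomes at most

$$4\sum_l\int p'(y,l)\,\Pr\big[f(\hat s(\mathcal A(y)))=l\big]\,dy. \tag{C2}$$

This is four times the success probability of the following inverter. On input $l=f(s)$, it draws lock codewords for $l$ and adds the Gaussian noise, which produces $y$ with joint density $p'$. It then outputs $\hat s(\mathcal A(y))$. The inverter has polynomial size, with the gate, codebooks and matrices built into the circuit. So the expression (C2) is $n^{-\omega(1)}=d^{-\omega(1)}$.

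Taking $t'=0$ and comparing with Eq. (C1) proves the error bound $1/(2rN)$.

For general $t'$, we use that two laws giving an event probabilities $p_1$ and $p_2$ have divergence at least $p_1\log(1/p_2)-\log2$. Therefore

$$\mathrm{KL}\big(\operatorname{Law}(y_\tau,y_{t'})\,\big\|\,\operatorname{Law}(y_\tau,\mathcal A(y_\tau))\big)=\omega(\log d). \tag{C3}$$

### 5. Samplers on Arbitrary Grids

Take any efficient sampler and put $t'=t_L$. Its grid need not contain $\tau$. Let $J_*=W_\tau^{-1}$, and choose $i\ge0$ with $J_{i-1}\preceq J_*\preceq J_i$.

Split step $i$ of Eq. (3) into two steps, with increments $J_*-J_{i-1}$ and $J_i-J_*$, and call the intermediate point $\theta_*$. In both parts, the true process uses the vector $a$ and the sampler uses $\hat m_i(\theta_{i-1})$. Given the two endpoints, $\theta_*$ has a Gaussian bridge law that does not depend on this vector. Inserting $\theta_*$ therefore leaves the path divergence unchanged. Under the true law, $\theta_*=J_*y_\tau$.

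Define a circuit $\mathcal A$ as follows. Given $y_\tau$, it draws $\theta_{i-1}$ from its true conditional law by adding further forward noise, or sets $\theta_{-1}=0$ if $i=0$. It then continues the sampler from $(\theta_{i-1},\theta_*)$ and outputs $J_L^{-1}\theta_L$. This circuit is efficient.

By the chain rule, the path divergence is at least the expected divergence between the two conditional laws of $\theta_L$ given $(\theta_{i-1},\theta_*)$. By the Markov property, the true conditional law depends only on $\theta_*$. Averaging over $\theta_{i-1}$ and using convexity shows that the path divergence is at least the left side of Eq. (C3). It is therefore $\omega(\log d)$, which completes part (ii). ∎
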